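# Approximation by one hidden layer on sets of low dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an MLP with one hidden layer of $n$ units and the best possible activation function approximates functions of smoothness $r$ on a compact subset of $\mathbb R^d$ of box dimension $s$. If $s<1$, a fixed number of units gives arbitrary accuracy. If $s\ge 1$, the error on the worst such set is $n^{-rd/(s(d-1))+o(1)}$. The lower bound holds for all continuous activation functions and all weights. It rests on the construction of a set of dimension one whose uniform norm controls every sum of $n$ ridge functions on the whole cube.

*Keywords:* Multilayer perceptron; Ridge functions; Lower bounds; Box dimension; Norming sets

## 1. Introduction

The subject of this paper is the multilayer feedforward perceptron (MLP) whose inputs lie on a set of low dimension. On a ball, Maiorov and Pinkus [10] found a sharp contrast between one and two hidden layers. With one, the error is bounded below whatever the activation function. With two, a suitable activation function gives any accuracy with a fixed number of units (see [3] for recent work on this number). We prove that this contrast begins exactly at dimension one, and we find the exponent in the lower bound for every dimension of the input set.

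Let $d\ge2$. A network with one hidden layer of $n$ units and a continuous activation function $\sigma$ computes

$$\sum_{j=1}^n c_j\,\sigma(w^j\cdot x-\theta_j),\qquad x\in\mathbb R^d. \tag{1.1}$$

It therefore belongs to the set of sums of $n$ ridge functions,

$$M_n=\Big\{\sum_{j=1}^n g_j(a^j\cdot x):\ a^j\in S^{d-1},\ g_j\in C(\mathbb R)\Big\}.$$

Conversely, by [10, Theorem 2] there is an analytic, strictly increasing, sigmoidal $\sigma$ for which every element of $M_n$ is a uniform limit, on the unit ball $B$, of networks with $3n$ units. So on a compact set $K\subset B$ the best that one hidden layer can do is measured by

$$E_n(f,K)=\inf_{g\in M_n}\|f-g\|_{C(K)},\qquad E_n(K)=\sup_{f\in W^r}E_n(f,K).$$

Here $r\ge1$ is an integer, and $W^r$ consists of the continuous functions on $\mathbb R^d$ whose weak derivatives of orders $0,\dots,r$ are bounded by $1$.

For the ball, $E_n(B)$ is of order $n^{-r/(d-1)}$. This goes back to Maiorov [9] and, for $d=2$, to Oskolkov [14]; see [5] for the uniform norm. On a finite set the error is zero. For general compact sets the literature mainly concerns density and representation with prescribed directions (see [16]).

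The intermediate sets matter because data are commonly modeled as lying on them. Let $N(K,\delta)$ be the least number of closed balls of radius $\delta$ covering $K$, and let

$$\dim K=\limsup_{\delta\to0}\frac{\log N(K,\delta)}{\log(1/\delta)}$$

be the upper box dimension. Deep ReLU networks with $n$ weights are known to achieve essentially the order $n^{-r/s}$ when $\dim K=s$ [12]. Our main result gives the best order for one hidden layer:

$$\inf_{\dim K\le s}\ \liminf_{n\to\infty}\frac{\log(1/E_n(K))}{\log n}=\begin{cases}\infty,&0\le s<1,\\[2pt] \dfrac rs\cdot\dfrac d{d-1},&1\le s\le d.\end{cases} \tag{1.2}$$

In Section 2 we show that if $\dim K<1$, then $M_n$ is dense in $C(K)$ for an $n$ depending only on $\dim K$. In Section 3 we prove an upper bound for every compact set. It also gives the order $n^{-r/(s-1)}$, up to logarithms, for sets of dimension at most $s\ge2$ at every location and scale.

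Sections 4 and 5 contain the lower bound, which is the main part of the paper. Parameters cannot simply be counted, since the $g_j$ are arbitrary. The argument for the ball does not apply directly, since a network that is small on a thin set might be enormous off it. We construct a set of dimension one on which this cannot happen, for any directions and any $g_j$.

Two features of (1.2) could not have been guessed from the ball. The exponent is not $r/(s-1)$, and it jumps at $s=1$. Moreover, the logistic sigmoid already achieves the exponent $r/s$. So for $s\ge1$, in the worst case, no activation function improves on the logistic exponent by more than the factor $d/(d-1)$.

Throughout, $Q=[-1,1]^d$ and $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. The positive constants $C$ and $c$ may depend on $d$, $r$, $s$ and other fixed parameters. They never depend on $n$, on a scale, or on the ridge functions.

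## 2. Dimension less than one

We begin with the sets on which there is no lower bound.

**Theorem 1.** *Let $K$ be compact with $\dim K=s<1$, and let $2^n(1-s)>1$. There are directions $a^1,\dots,a^n$ such that the sums $\sum_{j=1}^n g_j(a^j\cdot x)$ are dense in $C(K)$.*

For $s<1/2$ this follows from Mañé's theorem on injective projections [11]. We iterate the self-intersection estimate of Sauer, Yorke and Casdagli [18], and then remove points in the manner of Sproston and Strauss [20].

**Proof.** Let $\mathcal C(\alpha)$ be the class of countable unions of compact sets $F$ with $N(F,\delta)=O(\delta^{-\alpha})$. For $\alpha<0$ it contains only the empty set. For a set $X$ and a direction $a$, put

$$X(a)=\{x\in X:\ a\cdot x=a\cdot y\text{ for some }y\in X,\ y\ne x\}.$$

We claim that if $X\in\mathcal C(\alpha)$ and $\alpha'>2\alpha-1$, then $X(a)\in\mathcal C(\alpha')$ for almost every $a$.

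Write $X$ as an increasing union of compact sets $F_k$ with $N(F_k,\delta)=O(\delta^{-\alpha})$. Then $X(a)$ is the union of the compact sets

$$F_k^a=\{x\in F_k:\ a\cdot x=a\cdot y\text{ for some }y\in F_k,\ |x-y|\ge1/k\}.$$

Cover $F_k$ by $O(\delta^{-\alpha})$ balls of radius $\delta<1/(4k)$. If the ball with center $p$ meets $F_k^a$, there is another center $q$ with $|p-q|\ge1/(2k)$ and $|a\cdot(p-q)|\le2\delta$. For a given pair and a uniformly random $a$, this has probability at most $Ck\delta$. The expectation of $N(F_k^a,\delta)$ is thus $O(\delta^{1-2\alpha})$. Hence $\sum_i2^{-i\alpha'}N(F^a_k,2^{-i})$ is finite almost surely, which proves the claim.

The map $\alpha\mapsto2\alpha-1$ doubles $1-\alpha$. We may therefore choose $a^1,\dots,a^n$ successively so that the sets $K_0=K$ and $K_j=K_{j-1}(a^j)$ are $\sigma$-compact and $K_n$ is empty.

Let $\mu$ be a signed measure on $K$ annihilating all ridge functions in these directions. Its image under each $\pi_j(x)=a^j\cdot x$ is zero. Suppose that $\mu$ is concentrated on $K_{j-1}$. Every compact $F\subset K_{j-1}\setminus K_j$ equals $K_{j-1}\cap\pi_j^{-1}(\pi_jF)$, so $\mu(F)=0$. By regularity, $\mu$ is concentrated on $K_j$. Induction gives $\mu=0$, and the Hahn–Banach theorem completes the proof. $\square$

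## 3. Upper bounds

We first bound the number of directions needed on an arbitrary compact set $K\subset B$. Let $0<\delta<1/2$, and let $P$ be a maximal $\delta$-separated subset of $K$. Set

$$\Gamma(R)=\#\{(p,q)\in P\times P:\ |p-q|\le R\},\qquad \kappa=\sup_{\delta\le R\le2}\frac\delta R\,\Gamma(R)^{1/2}.$$

**Proposition 2.** *There are $n\le C\kappa\log^{3d-1}(1/\delta)$ directions such that each $f\in W^r$ is within $C\delta^r$, uniformly on $K$, of a sum of ridge functions in these directions.*

We choose the directions at random, favoring those orthogonal to large hyperplane sections. Weighted sampling of this kind is familiar for random features [1]. The estimate for the sections is a Fourier argument of the type used in [4,13].

**Proof.** We may assume that $\delta$ is small. Put $\ell=\log(1/\delta)$, and let $D$ be the closed $\delta$-neighborhood of $K$.

Fix a Schwartz function $\beta\ge0$ with $\beta\ge1$ on $2B$ and $\hat\beta$ supported in $B$. Let

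$$w(x)=\sum_{p\in P}\beta\Big(\frac{x-p}\delta\Big),\qquad m(a)=\frac1{2\pi}\int_{\mathbb R}|\hat w(ta)|\,dt .$$

By Fourier inversion, the integral of $w$ over any hyperplane orthogonal to $a$ is at most $m(a)$. Since $w\ge1$ on $D$, every such section of $D$ has volume at most $m(a)$. In particular $m(a)\ge c\delta^{d-1}$.

Let $\bar m$ be the mean of $m$ over the sphere, and let $S(\xi)=\sum_{p\in P}e^{-i\xi\cdot p}$. Then

$$\bar m\le C\delta^d\int_{|\xi|\le1/\delta}|S(\xi)|\,|\xi|^{1-d}d\xi,\qquad \int_{|\xi|\le1/R}|S|^2\le\int|S(\xi)|^2\beta(R\xi)\,d\xi\le CR^{-d}\Gamma(R).$$

By the Cauchy–Schwarz inequality, the shell $1/(2R)\le|\xi|\le1/R$, with $\delta\le R\le1$, contributes at most $CR^{-1}\Gamma(R)^{1/2}\le C\kappa/\delta$ to the first integral. The ball $|\xi|\le1$ contributes at most $C|P|\le C\kappa/\delta$. Thus

$$\bar m\le C\kappa\ell\,\delta^{d-1}. \tag{3.1}$$

Put $\Lambda=\ell^3/\delta$, and define positive operators $T_a$ on $L^2(D)$ by

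$$\langle T_au,u\rangle=\frac{|S^{d-1}|}{(2\pi)^d}\int_0^\Lambda|\hat u(ta)|^2t^{d-1}dt .$$

Their mean $T$ over the sphere satisfies $\langle Tu,u\rangle=(2\pi)^{-d}\int_{|\xi|\le\Lambda}|\hat u|^2$, so $0\le T\le I$. Plancherel's theorem in $t$ and the Cauchy–Schwarz inequality on each section give $\|T_a\|\le C\Lambda^{d-1}m(a)$.

Draw $a^1,\dots,a^n$ independently, with density $m/\bar m$ relative to the uniform distribution. The operators $X_j=\bar m\,T_{a^j}/m(a^j)$ have expectation $T$. By (3.1), their norms are at most $\tau=C\kappa\ell^{3d-2}$.

Let $\Pi$ be the orthogonal projection of $L^2(D)$ onto the polynomials of degree at most $8\Lambda$, and let $\Delta$ be its rank. Taylor's formula for $e^{i\xi\cdot x}$ gives $\|T_a-\Pi T_a\Pi\|\le C\Lambda^de^{-\Lambda}$. Since $\bar m/m(a)\le C\ell\delta^{-d}$, compression by $\Pi$ changes $T$ and each $X_j$ by at most $1/8$. By the matrix Bernstein inequality [21, Theorem 1.4], the average of the $\Pi X_j\Pi$ is within $1/4$ of $\Pi T\Pi$, except with probability at most $2\Delta e^{-n/(35\tau)}$. As $\log\Delta\le C\ell$, there are $n\le C\kappa\ell^{3d-1}$ directions with

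$$\Big\|\frac1n\sum_{j=1}^nX_j-T\Big\|\le\frac12. \tag{3.2}$$

By duality, it remains to prove that $|\int f\,d\mu|\le C\delta^r$ whenever $\mu$ is a measure on $K$ of total variation one that annihilates the ridge functions in these directions.

Fix a smooth even $\phi$ supported in $B$, with integral one, vanishing moments of orders $1,\dots,r-1$, and $|\hat\phi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. A combination of dilates of the standard bump function will do. Let $u=\mu*\delta^{-d}\phi(\cdot/\delta)$. Then $u\in L^2(D)$, and $\hat u$ vanishes on the lines $\mathbb Ra^j$. So $\langle X_ju,u\rangle=0$ for all $j$, and (3.2) gives $\langle Tu,u\rangle\le\|u\|_2^2/2$. Consequently

$$\|u\|_2^2\le\frac2{(2\pi)^d}\int_{|\xi|>\Lambda}|\hat u|^2\le C\delta^{-d}e^{-c\ell^{3/2}}\le C\delta^{2r}.$$

Finally, $|\int f\,d\mu|\le C\delta^r+|\int fu|\le C\delta^r$. $\square$

**Theorem 3.** *Let $K\subset B$ be compact, $s>0$ and $n\ge2$.*

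(a) *If $N(K,\delta)\le A\delta^{-s}$ for $0<\delta\le1$, then $E_n(K)\le Cn^{-rd/(s(d-1))}\log^Cn$.*

(b) *If $s\ge2$ and $N(K\cap(x+RB),\delta)\le A(R/\delta)^s$ for all $x$ and $0<\delta\le R$, then $E_n(K)\le Cn^{-r/(s-1)}\log^Cn$.*

**Proof.** For every $K$ we have

$$\Gamma(R)\le|P|\min\{|P|,\,C(R/\delta)^d\}\le C|P|^{2-2/d}(R/\delta)^2.$$

Hence $\kappa\le CN(K,\delta)^{1-1/d}$. Under the hypothesis of (b), $\Gamma(R)\le C\delta^{-s}(R/\delta)^s$, so $\kappa\le C\delta^{1-s}\sup_{R\le2} R^{s/2-1}\le C\delta^{1-s}$. In both cases apply Proposition 2 and solve for $\delta$. $\square$

**Remark.** For comparison, a standard argument shows that the logistic function $\sigma$ achieves error $C\delta^r$ with $CN(K,\delta)\log^d(1/\delta)$ units. Let $h=\sigma'$. Approximate $f$ by a function with spectrum in $\delta^{-1}B$, and use $\int h(t-b)e^{ib}db=\hat h(1)e^{it}$, where $\hat h(1)\ne0$. This puts $f$ within $C\delta^r$, on $B$, of a combination of functions $h(w\cdot x-b)$ with $|w|\le1/\delta$ and absolute coefficient sum at most $C\delta^{-d-1}$.

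By Carathéodory's theorem, $N(K,\delta)\binom{k+d}d$ of these terms reproduce the Taylor polynomials of degree $k$ at the centers of a $\delta$-cover, with no larger coefficient sum. Since $h$ is analytic and bounded for $|\operatorname{Im}t|\le2$, the additional error is at most $C\delta^{-d-1}2^{-k}$. Take $k=\lceil C\log(1/\delta)\rceil$, and replace $h$ by a difference quotient of $\sigma$.

## 4. Construction of a norming set

The lower bound will be deduced from the following theorem.

**Theorem 4.** *For every $n$ there is a compact set $Z_n\subset Q$ such that*

$$N(Z_n,\rho)\le C\,\frac n\rho\,\log^{d+11}\frac2\rho,\qquad0<\rho\le1, \tag{4.1}$$

*and*

$$\|g\|_{L^2(Q)}\le C\|g\|_{C(Z_n)}\qquad\text{for all }g\in M_n. \tag{4.2}$$

*The constants depend only on $d$.*

Thus $Z_n$ is, up to logarithms, no larger than $n$ line segments.

Formally, the Fourier transform of $g\in M_n$ lives on $n$ lines. It is hard to use this locally, because nearly parallel ridge functions can be huge and almost cancel. Our first step is a substitute that involves only the sum $g$ and is uniform in the directions. It combines the orthogonal decomposition of ridge functions on the ball [8,15] with an averaging over translations, similar to that used for exponential sums in [2].

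**Proposition 5.** *Given $n$ directions, there is a function $H:\mathbb R^d\to[0,1]$ with the following properties.*

(a) *The integral of $H$ over any ball of radius $\lambda$ is at most $Cn\lambda$.*

(b) *Let $g$ be a sum of continuous ridge functions in these directions, and let $G=g\mathbf 1_{3B}$. For every $h\in L^2$ supported in $B$,*

$$\int g\bar h=(2\pi)^{-d}\int H\,\hat G\,\overline{\hat h}.$$

**Proof.** Let $V$ be the closed span in $L^2(B)$ of the ridge functions in the directions $a^1,\dots,a^n$. Let $U_k=C_k^{d/2}$ be the Gegenbauer polynomial of degree $k$. For each unit vector $a$, the function $U_k(a\cdot x)$ is orthogonal in $L^2(B)$ to all polynomials of lower degree [15]. So $V$ is the orthogonal sum of the spaces

$$V_k=\operatorname{span}\{U_k(a^j\cdot x):\ 1\le j\le n\},\qquad\dim V_k\le n.$$

Let $(u_i)$ be the union of orthonormal bases of the $V_k$, extended by zero outside $B$, and define

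$$H(\xi)=\frac1{|B|}\sum_i|\hat u_i(\xi)|^2 .$$

Bessel's inequality gives $H\le1$.

For (a) we use Gegenbauer's expansion $e^{-itz}=\sum_kc_kt^{-d/2}J_{k+d/2}(t)U_k(z)$, together with the classical facts [22]

$$\int_0^\infty J_\nu(t)^2\frac{dt}t=\frac1{2\nu}\quad(\nu>0),\qquad \frac{2\nu}tJ_\nu=J_{\nu-1}+J_{\nu+1},\qquad\sum_{k\ge0}J_{\nu+k}(t)^2\le1\quad(\nu\ge0).$$

Let $u\in V_k$ have norm one, and put $\nu=k+d/2$. By the expansion and orthogonality, $\hat u(ta)$ is $t^{-d/2}J_\nu(t)$ times a function of $a\in S^{d-1}$ alone. The integral of $|\hat u|^2$ over the sphere $|\xi|=t$ is therefore a constant multiple of $J_\nu(t)^2/t$. By Plancherel's theorem the constant is $(2\pi)^d2\nu$. Summing over the basis,

$$\int_{|\xi|=t}H\,dS\le\frac{(2\pi)^dn}{|B|}\sum_{\nu=d/2,\,d/2+1,\dots}J_\nu(t)\big(J_{\nu-1}(t)+J_{\nu+1}(t)\big)\le\frac{2(2\pi)^dn}{|B|}.$$

On a ball of radius $\lambda$, the values of $|\xi|$ lie in an interval of length $2\lambda$. This proves (a).

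For (b), let $\Pi_y$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the closed span of the $u_i(\cdot-y)$. Plancherel's theorem in $y$ gives

$$\frac1{|B|}\int\langle\Pi_yG,h\rangle\,dy=(2\pi)^{-d}\int H\,\hat G\,\overline{\hat h}.$$

Only $|y|\le2$ contributes on the left. For such $y$ we have $G=g$ on $y+B$. A translate of $g$ is a ridge sum in the same directions, so $\Pi_yG=g\mathbf 1_{y+B}$. The left side thus equals $\int g\bar h$. $\square$

We shall thin out the cube one dyadic scale at a time. Random Cantor sets with large projections in every direction are built in this way (see [19]). Here we must also control cancellation between directions, and for this we use a theorem from compressed sensing. Its original form is due to Candès and Tao and to Rudelson and Vershynin (see [17]). We quote a consequence of Haviv and Regev [6, Theorem 3.1].

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon,\eta<c_0$, and let $\Phi$ be a complex $N_1\times N_2$ matrix with entries of modulus at most one. There is a nonempty multiset $J$ of at most $C_0\eta^{-1}\varepsilon^{-3}\log^3(N_1N_2/\eta)$ row indices such that, for all $z\in\mathbb C^{N_2}$,*

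$$\frac1{|J|}\sum_{i\in J}|(\Phi z)_i|^2\ge\frac{1-\varepsilon}{N_1}\sum_{i=1}^{N_1}|(\Phi z)_i|^2-\eta\|z\|_1^2 .$$

The statement in [6] is for large square matrices. The form above follows by repeating all rows equally often and adding zero columns.

We next prove a local version of Theorem 4. We write $\operatorname{av}_X$ for the mean over $X$.

**Proposition 7.** *There is an integer $L\ge2$, depending only on $d$, with the following property. For every $\theta>0$ and every $n$ there is a compact $Z\subset2Q$ such that $N(Z,\rho)\le C_\theta\, n\rho^{-1}\log^{11}(2/\rho)$ for $0<\rho\le1$, and*

$$\operatorname{av}_Q|g|^2\le C\max_Z|g|^2+\theta\operatorname{av}_{LQ}|g|^2\qquad\text{for all }g\in M_n. \tag{4.3}$$

**Proof.** Let $\psi(y)=\prod_{i=1}^d(1-|y_i|)_+^{1/2}$. Then $\psi^2$ is the density of the difference of two independent uniform points of $[0,1]^d$. One integration by parts and the Fresnel integral give

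$$|\hat\psi(\omega)|\le C\prod_{i=1}^d(1+|\omega_i|)^{-3/2}. \tag{4.4}$$

Put $\rho_j=2^{-j}$ and

$$I_j(p)=\int|g(p+\rho_jy)|^2\psi(y)^2dy .$$

Separating the first binary digits of the two uniform points, we obtain

$$I_{j-1}(p)=4^{-d}\sum_{e,e'\in\{0,1\}^d}I_j\big(p+\rho_j(e-e')\big). \tag{4.5}$$

Fix $j_0\ge1$ with $\rho_{j_0}Q\subset B$. We construct multisets $P_j\subset\rho_j\mathbb Z^d$, independent of $g$, starting from $P_{j_0}=\{0\}$.

Given $P_{j-1}$, let $P_j'$ consist of the $4^d|P_{j-1}|$ points $p+\rho_j(e-e')$ with $p\in P_{j-1}$. Apply Theorem 6 to the matrix

$$\Phi=\big(e^{i\pi k\cdot p/2}\big),\qquad p\in P_j',\quad k\in\{0,\dots,2^{j+2}-1\}^d,$$

with $\varepsilon_j=\gamma j^{-2}$ and $\eta_j=\varepsilon_j\rho_j/n$. The small constant $\gamma$ will be chosen in terms of $\theta$. Let $P_j$ be the multiset of selected rows. If it is larger than $P_j'$, take $P_j=P_j'$ instead, for which the inequality of Theorem 6 is trivial.

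Then $|P_j|\le4^{dj}$. If $n\le4^{dj}$, the logarithm in Theorem 6 is at most $C_\gamma j$, and otherwise $|P_j|\le n$. In either case

$$|P_j|\le C_\gamma\,n2^jj^{11}.$$

The sets $P_j+\rho_jQ$ are nonempty, compact, decreasing and contained in $B$. Their intersection $Z$ satisfies the required covering estimate.

Now let $g\in M_n$, and take $H$ and $G$ from Proposition 5. For $p\in P_j'$ and $\omega\in\mathbb R^d$, set

$$v_\omega(p)=\int g(p+\rho_jy)\psi(y)e^{-i\omega\cdot y}dy,\qquad\text{so that}\qquad I_j(p)=(2\pi)^{-d}\int|v_\omega(p)|^2d\omega .$$

By Proposition 5(b),

$$v_\omega(p)=(2\pi)^{-d}\int H(\xi)\hat G(\xi)\,\hat\psi(\omega-\rho_j\xi)\,e^{i\xi\cdot p}d\xi .$$

On $B$, each $e^{i\xi\cdot x}$ has an expansion in the functions $e^{i\pi k\cdot x/2}$, $k\in\mathbb Z^d$, with absolute coefficient sum at most $C$. To see this, multiply by a fixed smooth cutoff supported in $(-2,2)^d$ and take the Fourier series. On $\rho_j\mathbb Z^d$ these functions depend only on $k$ modulo $2^{j+2}$. Hence $v_\omega=\Phi z_\omega$, where

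$$\|z_\omega\|_1\le C\int H(\xi)|\hat G(\xi)|\,|\hat\psi(\omega-\rho_j\xi)|\,d\xi .$$

Divide $\mathbb R^d$ into cubes of side $1/\rho_j$. Proposition 5(a) and (4.4) show that $\int H(\xi)|\hat\psi(\omega-\rho_j\xi)|\,d\xi\le Cn/\rho_j$ for every $\omega$. Since $H^2\le H$, the Cauchy–Schwarz inequality yields

$$\int\|z_\omega\|_1^2\,d\omega\le\frac{Cn}{\rho_j}\iint|\hat G(\xi)|^2|\hat\psi(\omega-\rho_j\xi)|\,d\xi\,d\omega\le\frac{Cn}{\rho_j}\|G\|_2^2. \tag{4.6}$$

Let $S_j$ be the mean of $I_j$ over $P_j$. Apply the inequality of Theorem 6 to each $z_\omega$ and integrate in $\omega$. By (4.5) and (4.6),

$$S_j\ge(1-\varepsilon_j)S_{j-1}-C\varepsilon_j\|G\|_2^2 .$$

As $\sum_{j>j_0}\varepsilon_j\le\gamma$, it follows that $S_j\ge(1-\gamma)S_{j_0}-C\gamma\|G\|_2^2$ for all $j$, with $C$ independent of $\gamma$.

Since $g$ is continuous, $\limsup_jS_j\le\max_Z|g|^2$. With $Q_0=\frac12\rho_{j_0}Q$ and $L=6/\rho_{j_0}$, we also have

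$$S_{j_0}\ge2^{-d}\operatorname{av}_{Q_0}|g|^2,\qquad Z\subset2Q_0,\qquad\|G\|_2^2\le6^d\operatorname{av}_{LQ_0}|g|^2 .$$

Choosing $\gamma$ small and dilating $Q_0$ onto $Q$ gives (4.3). $\square$

The last term of (4.3) involves a larger cube. We absorb it by using boxes that shrink towards the boundary.

**Proof of Theorem 4.** For each $k\ge0$, divide $[1-2^{-k},1-2^{-k-1}]$ and its reflection in the origin into $2L$ equal intervals each. Call these the intervals of generation $k$. If $I$ is one of them, its concentric dilate $LI$ lies in $(-1,1)$. It is covered by at most $6L$ of our intervals, each of length at most $2|I|$.

Let $\mathcal R$ be the family of products of $d$ such intervals. These boxes tile the interior of $Q$. For $R\in\mathcal R$, let $A_R$ be the coordinatewise increasing affine map of $Q$ onto $R$. Take $Z$ from Proposition 7 with $\theta=12^{-d}/2$, and let $Z_n$ be the closure of $\bigcup_RA_R(Z)$.

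Given $g\in M_n$, let $m=\sup_R\operatorname{av}_R|g|^2$, which is finite. The covering property above gives $\operatorname{av}_{LR}|g|^2\le12^dm$. Since $g\circ A_R\in M_n$, (4.3) implies

$$\operatorname{av}_R|g|^2\le C\max_{Z_n}|g|^2+m/2 .$$

Taking the supremum over $R$, we get $\operatorname{av}_Q|g|^2\le m\le2C\max_{Z_n}|g|^2$. This is (4.2).

If a side of $R$ has generation $k$ with $2^{-k}\le\rho$, the corresponding coordinate of $A_R$ is within $2\rho$ of one of the constants $\pm1$ on $2Q$. Only $C\log(2/\rho)$ intervals belong to the other generations. So on $2Q$ every $A_R$ is within $C\rho$ of one of $C\log^d(2/\rho)$ contractions. Hence $N(Z_n,C\rho)\le C\log^d(2/\rho)N(Z,\rho)$, and (4.1) follows. $\square$

## 5. Lower bounds

We now show that the exponent in Theorem 3(a) is best possible for $s\ge1$. One set and one function serve for all $n$.

**Theorem 8.** *Let $1\le s<d$. There are a compact set $K\subset B$ with $\dim K=s$, a function $f\in W^r$, and a constant $c>0$ such that*

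$$E_n(f,K)\ge c\,n^{-rd/(s(d-1))},\qquad n=1,2,\dots.$$

*In particular, this bounds from below the error on $K$ of every network (1.1), for every continuous $\sigma$.*

The function is assembled from oscillating radial functions. Radial functions are known to be hard for ridge approximation on the ball [7,14]. Proposition 5 gives a short proof of the estimate we need.

**Proof.** Fix a nonzero smooth $\chi$ supported in $B$, and let $f_\lambda(x)=\chi(x)\cos(\lambda|x|^2)$. For large $\lambda$ we have $\|f_\lambda\|_2\ge c$, and the derivatives of $f_\lambda$ of order $j\le r$ are bounded by $C\lambda^j$. The Fourier transform of $e^{\pm i\lambda|x|^2}$ has constant modulus $(\pi/\lambda)^{d/2}$, so $|\hat f_\lambda|\le C\lambda^{-d/2}$.

Let $g\in M_n$, with $H$ as in Proposition 5. Splitting the integral at $|\xi|=t\lambda$, and using $\|\nabla f_\lambda\|_2\le C\lambda$ for the outer part, we find

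$$\int H|\hat f_\lambda|^2\le Cnt\lambda^{1-d}+Ct^{-2}.$$

Choose $t$ large, and then $\lambda=An^{1/(d-1)}$ with $A$ large, both constants being independent of $n$. Proposition 5(b) then gives

$$\Big|\int gf_\lambda\Big|\le\tfrac12\|g\|_{L^2(3Q)}\|f_\lambda\|_2 .$$

Therefore

$$\|f_\lambda-g\|_{L^2(3Q)}\ge\tfrac12\|f_\lambda\|_2\ge c_1\qquad\text{for all }g\in M_n. \tag{5.1}$$

We transfer (5.1) to a thin set. By Jackson's theorem there is a polynomial $q$ of degree at most $C\lambda/\varepsilon$ with $|f_\lambda-q|\le\varepsilon$ on $3Q$. Every polynomial of degree at most $k$ is a sum of $\binom{k+d-1}{d-1}$ ridge functions [16]. So $q\in M_{n'}$ with $n'\le C_\varepsilon n$. Put $Y_n=3Z_{n+n'}$. By (5.1) and Theorem 4,

$$c_1\le\|q-g\|_{L^2(3Q)}+C\varepsilon\le C\|q-g\|_{C(Y_n)}+C\varepsilon\le C\|f_\lambda-g\|_{C(Y_n)}+C\varepsilon,$$

where the constants do not depend on $\varepsilon$. Fixing a small $\varepsilon$, we obtain

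$$E_n(f_\lambda,Y_n)\ge c,\qquad N(Y_n,\rho)\le C\min\{\rho^{-d},\,\lambda^{d-1}\rho^{-1}\}\log^{d+11}(2/\rho). \tag{5.2}$$

Now let $\lambda_k=A2^{k/(d-1)}$ and $R_k=\gamma\lambda_k^{1-d/s}$ for $k\ge0$. The $R_k$ decrease geometrically. Let $x^k=(7\sum_{i\ge k}R_i,0,\dots,0)$. The cubes $x^k+3R_kQ$ are disjoint, and they lie in $B$ if the constant $\gamma$ is small. Define

$$K_k=x^k+R_kY_{2^k},\qquad K=\{0\}\cup\bigcup_{k\ge0}K_k,\qquad f(x)=c\sum_{k\ge0}\Big(\frac{R_k}{\lambda_k}\Big)^rf_{\lambda_k}\Big(\frac{x-x^k}{R_k}\Big).$$

The set $K$ is compact. The summands of $f$ have disjoint supports and uniformly bounded derivatives up to order $r$. So $f\in W^r$ if $c$ is small.

Given $n$, let $k$ be the least integer with $n\le2^k$. By (5.2),

$$E_n(f,K)\ge E_{2^k}(f,K_k)\ge c(R_k/\lambda_k)^r\ge c\lambda_k^{-rd/s}\ge c\,n^{-rd/(s(d-1))}.$$

It remains to find $\dim K$. Suppose that $R_k\ge\rho$, and put $u=R_k/\rho$. The geometric mean with weights $(s-1)/(d-1)$ and $(d-s)/(d-1)$ gives

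$$\min\{u^d,\,\lambda_k^{d-1}u\}\le u^s\lambda_k^{d-s}=\gamma^s\rho^{-s}.$$

There are at most $C\log(2/\rho)$ such $k$, and all the other $K_k$ lie within $C\rho$ of the origin. By (5.2),

$$N(K,\rho)\le C\rho^{-s}\log^{d+12}(2/\rho).$$

Thus $\dim K\le s$. A strict inequality, together with Theorem 3(a), would contradict the lower bound just proved. $\square$

Theorems 1, 3(a) and 8 prove (1.2) for $s<d$. For $s=d$ the lower bound follows from (5.1) by scaling. By [10, Theorem 2], one analytic, strictly increasing sigmoid attains all the upper bounds of Theorems 1 and 3, with $3n$ units.

**Remark.** Formula (1.2) concerns the worst set of each dimension, and our upper and lower bounds are separated by logarithmic factors. Particular sets can be much easier: on a segment one ridge function suffices. Theorem 3(b) applies to every compact Lipschitz submanifold of dimension $s\ge2$. Its exponent is best possible for integer $s$, as a flat $s$-dimensional ball shows. We do not know the best exponent under the covering condition of Theorem 3(b) when $s>1$ is not an integer.
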